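# Order-Optimal Throughput Loss of Distributed Max-Weight Power Control for Time-varying High-SINR Networks – Electrical Network Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-weight queue (MWQ) control is throughput optimal when a network-wide optimization is solved in every slot. If signaling advances only one hop per slot, the channels change before the optimization ends. We determine the order of the worst-case throughput that this costs. Rates equal $\log\mathrm{SINR}$, each receiver has at most $\Delta$ interferers, and the log-gains are $\sigma$-Lipschitz functions of independent Gauss–Markov processes with fading rate $a$. For fixed $\sigma$ and $\Delta\ge2$ and small $a$, the smallest per-link loss that can be guaranteed over all such networks is $\Theta(\sigma^2a\log(1/a))$.

The upper bound is attained by an explicit multiscale compensation algorithm. It does not depend on the network size, topology, path losses or noise levels, and it needs no strong concavity. A message consists of $O(1+(W^2/(\sigma^2a))^{1/4})$ real numbers, where $W$ is the range of the log-powers. The lower bound holds for every policy, even with unlimited messages, on a ring of about $1/a$ links with a wide power range. On that ring, with fixed equal weights, $\sigma\le1$ and no power limits, the conventional gradient iteration loses $\Omega(\sigma^2\sqrt a)$ for every constant step size in the usual range. The main tool is an inequality for electrical currents that holds on all weighted graphs.

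## I. Introduction

The MWQ policy selects transmit powers by maximizing a queue-weighted sum of rates for the current channel state information (CSI) and queue state information (QSI). It stabilizes every load inside the stability region, and a power price can be included to trade energy against delay [2], [3]. In an adhoc network the maximization is coupled by interference and must be carried out by exchanging messages, which takes time.

Chen and Lau [1] asked what happens when the iterations, the CSI and the QSI all evolve on one timescale. For receivers on separate bands, they gave a backlog bound in terms of the fading rate and the sensitivity of the MWQ solution. They also proposed a compensation term to cancel the motion of that solution. Their bound involves a strong concavity modulus and grows exponentially with the number of links. Their compensation applies the inverse Jacobian of the optimality conditions to the current CSI and QSI increments. In a coupled network, this is itself a network-wide computation.

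We study the question behind that work: how much throughput must a large network give up at a given fading rate, and which algorithm gives up no more? There are three obstacles.

- **Moving channels.** With fixed gains, the convergence time costs no throughput. Xi and Yeh [4] proved this for high-SINR power control, and Shin and Suk [5] for scheduling by general iterative oracles. Under fading, tracking bounds are known for particular iterations [1], [6], [7]. They do not identify the best possible performance.

- **Information of many different ages.** A link learns the CSI of a link $k$ hops away $k$ slots late. Throughput regions under delayed information were characterized in [8], [9], and [9] bounds the loss through channel mixing. To obtain a sharp bound uniformly in the network size, one must also know how much distant information is worth.

- **Absence of strong concavity.** Influence decays exponentially with distance under strong convexity [10], and for network flows on expanders [11]. An interference-limited network need have neither property. Scaling all powers leaves every SINR unchanged, so one fade can move the optimal powers arbitrarily far away. The queue weights can also be arbitrarily unequal. Balancing the $k^{-2}$ error of $k$ accelerated iterations against a staleness cost $ak$ suggests only a loss of order $a^{2/3}$.

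We show that, in the high-SINR model with boundedly many interferers and independent Gauss–Markov fading, the optimal worst-case loss has order $a\log(1/a)$ (Corollary 1). To our knowledge, no matching size-independent bounds were known for this problem.

The proof expresses the sensitivity of a regularized MWQ solution through electrical currents and bounds it uniformly over all conductances. The algorithm then solves regularized problems on geometrically shrinking timescales, each with a *random* forecast of the CSI. Every timescale costs $O(a)$, and a converse shows that the logarithmic number of them must be paid for.

Several ingredients have antecedents. Sensitivities of network optima were related to Green's functions in [11], and localization of electrical flows, with factors logarithmic in the graph size, was proved in [12]. The cascade of regularizers follows recursive regularization [13] and iterative localization [14]. The exchangeability of a posterior sample with the truth is familiar from Thompson sampling [15]. The queueing step is the drift-plus-penalty method [3].

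*Notations:* Logarithms are natural and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $|q|=\sum_iq_i$ for a weight vector. The constants $c,a_0>0$ are absolute. The constant $C$ depends only on $\Delta$ and may change from line to line.

## II. System Model and Hop-Limited Control

### A. Network Topology, CSI and QSI Models

There are $n$ links. Link $i$ receives interference from a set $I_i$ of at most $\Delta$ other links. Its noise power is $N_i\ge0$, with $N_i>0$ if $I_i$ is empty. Its transmit power is $p_i=e^{x_i}$, where $x\in\mathcal X=[-W,0]^n$. Let $e^{\xi_{ij}}$ be the gain from transmitter $j$ to receiver $i$. We use the standard high-SINR rate [4], [16]:

$$
r_i(x,\xi)=\log \mathrm{SINR}_i=x_i+\xi_{ii}-\log\Big(N_i+\sum_{j\in I_i}e^{x_j+\xi_{ij}}\Big). \tag{1}
$$

It is jointly concave in $(x,\xi)$.

**Assumption 1 (Correlated CSI).** Let $0<a\le1/2$ and $\rho=\sqrt{1-a}$. The processes $h_{ij}(t)\in\mathbb R^2$, for $j\in I_i\cup\{i\}$ and $t\in\mathbb Z$, are independent and stationary, and

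$$
h_{ij}(t)=\rho\,h_{ij}(t-1)+\sqrt a\,w_{ij}(t)
$$

with independent standard Gaussian innovations $w_{ij}(t)$. The log-gains are $\xi_{ij}=\ell_{ij}(h_{ij})$, where each $\ell_{ij}$ is $\sigma$-Lipschitz and $\sigma>0$. We write $\xi=\ell(h)$.

Affine $\ell_{ij}$ gives log-normal shadowing. The choice $\ell_{ij}(h)=\text{const}+\log\max(|h|^2,h_0^2)$ gives Rayleigh fading with a floor $h_0$, similar to the model of [1], with $\sigma=2/h_0$.

**Assumption 2 (Bursty Arrivals).** The arrival vectors $A(t)\ge0$ are i.i.d. over slots and independent of the channels. They have mean $\lambda$ and finite second moments.

The queues are empty for $t\le0$. For $t\ge0$,

$$
Q_i(t+1)=[Q_i(t)+A_i(t)-r_i(t)]^+,\qquad r_i(t)=r_i(x(t),\xi(t)). \tag{2}
$$

A negative value of (1) is thus charged as extra work. Section V returns to this convention.

### B. Queue Stability and the MWQ Problem

The network is *stable* if $\limsup_T\frac1T\sum_{t<T}\sum_i\mathbb EQ_i(t)<\infty$. The benchmark is a central controller that knows all the current CSI.

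**Definition 1 (Centralized Region).** $\mathcal C$ is the set of $\lambda\ge0$ for which some measurable map $x^\circ(h)\in\mathcal X$ satisfies $\mathbb E\,r_i(x^\circ(h),\ell(h))\ge\lambda_i$ for all $i$.

**Problem 1 (MWQ Formulation).** For weights $q_i>0$ and a power price $V\ge0$, minimize over $x\in\mathcal X$

$$
F(x,\xi)=f(x,\xi)+V\sum_ie^{x_i},\qquad f(x,\xi)=-\sum_iq_ir_i(x,\xi).
$$

The minimum is denoted by $F^*(\xi)$.

Let $\pi_{ij}$ be the fraction of the interference-plus-noise at receiver $i$ that comes from $j\in I_i$, and let $\pi_{i0}$ be the fraction due to noise. Define

$$
m_j=q_j+\sum_{i:\,j\in I_i}q_i,\qquad \|u\|_m^2=\sum_jm_ju_j^2,
$$

so that $\sum_jm_j\le(\Delta+1)|q|$. With the convention $u_0=0$,

$$
u^T\nabla_x^2f\,u=\sum_iq_i\operatorname{Var}_{\pi_i}(u)\le\|u\|_m^2. \tag{3}
$$

### C. Hop-Limited Policies

Two links are *neighbors* if one interferes with the other. Let $\operatorname{dist}$ be the resulting graph distance. Link $i$ observes its own arrivals and the channels $h_{ij}$ into its receiver.

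**Definition 2 (Hop-Limited Policy).** A policy is hop-limited if $x_i(t)$ is a function of the observations of each link $j$ up to slot $t-\operatorname{dist}(i,j)$, and of shared randomness independent of the channels and arrivals.

This covers every protocol in which a message sent to a neighbor can be used from the next slot on. Message length, memory and computation are unrestricted.

**Definition 3 (Optimal Throughput Loss).** $\varepsilon^*(a,\sigma,\Delta)$ is the infimum of the $\varepsilon>0$ with the following property. In every network of Section II-A with these parameters, every arrival process with $\lambda+\varepsilon\mathbf 1\in\mathcal C$ is stabilized by some hop-limited policy.

## III. Performance Analysis of MWQ Control under Time-Varying Channels

### A. Lower Bounds on the Throughput Loss

The lower bounds use the following *ring network*. Let $n$ be the smallest odd integer with $n\ge1/a$, and take indices modulo $n$. For any $r_0\ge1$, set

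$$
I_i=\{i-1,i+1\},\quad N_i=0,\quad \xi_{ii}=r_0+\log2,\quad \xi_{i,i\pm1}=\sigma h^{(1)}_{i,i\pm1},\quad W=4\sigma\sqrt{n\log n},
$$

where $h^{(1)}$ is the first coordinate of $h$.

**Theorem 1 (Loss of Every Hop-Limited Policy).** Let $a\le a_0$ and $\sigma\le a^{-1/4}$, and put $\delta=c\sigma^2a\log(1/a)$. In the ring network, $(r_0-\sigma^2a)\mathbf 1\in\mathcal C$, whereas every hop-limited policy satisfies

$$
\frac1n\sum_i\mathbb E\,r_i(t)\le r_0-\sigma^2a-2\delta\qquad\text{for all }t.
$$

Hence no hop-limited policy stabilizes $\lambda=(r_0-\sigma^2a-\delta)\mathbf 1$, although $\lambda+\delta\mathbf 1\in\mathcal C$.

*Proof.* See Appendix A.

In particular, no hop-limited compensation can track the MWQ solution exactly on this network. The conventional iteration, written in the log-powers, loses much more.

**Theorem 2 (Loss of the Gradient Iteration).** Let $a\le a_0$ and $\sigma\le1$. In the ring network, take $q=\mathbf 1$ and $V=0$, and remove the power limits. Run

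$$
x(t+1)=x(t)-\kappa\nabla_xF(x(t),\xi(t)),\qquad x(0)=0,
$$

with any step size $0<\kappa\le2$. Then

$$
\limsup_{T\to\infty}\frac1{nT}\sum_{t<T}\sum_i\mathbb E\,r_i(t)\le r_0-c\sigma^2\sqrt a .
$$

*Proof.* See Appendix B.

The gradient is $1$-Lipschitz here, so $\kappa\le2$ is the usual range of step sizes.

### B. Sensitivity Analysis of the MWQ Solution

Consider a finite connected electrical network with conductances $c_e>0$ and a ground vertex. Parallel edges are allowed. Inject a unit current at a vertex $v$ and remove it at the ground. Let $g^v$ be the resulting potential, which is zero at the ground, and let $J^v(e)$ be the current in edge $e$.

**Lemma 1 (Overlap of Two Currents).** For all vertices $v,w$ other than the ground,

$$
\sum_e\frac{J^v(e)^2J^w(e)^2}{c_e}\le2g^v(w).
$$

*Proof.* See Appendix C.

No condition on degrees or conductances appears. This is what allows arbitrary queue weights and gains in the next lemma.

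**Lemma 2 (Sensitivity of the Regularized Solution).** For $\mu>0$ and $y\in\mathbb R^n$, let

$$
G(h)=\arg\min_{x\in\mathcal X}\Big\{F(x,\ell(h))+\frac\mu2\|x-y\|_m^2\Big\}.
$$

Then, for all $h,h'$,

$$
\mu\|G(h)-G(h')\|_m^2\le\sigma^2\sum_iq_i\sum_{j\in I_i}|h_{ij}-h_{ij}'|^2. \tag{4}
$$

Moreover, for almost every $h$, with $\alpha$ ranging over the real coordinates of $h$,

$$
\sum_\alpha\|\partial_\alpha G(h)\|_m^2\le\sigma^2|q|\sqrt{2(\Delta+1)/\mu}. \tag{5}
$$

*Proof.* See Appendix D.

Summing (4) over the coordinates would give $\mu^{-1}$ in (5). The improvement to $\mu^{-1/2}$ is the source of the nearly linear loss.

## IV. Multiscale Compensation for the MWQ Algorithm

### A. The Proposed Algorithm

A problem with regularization $\mu=k^{-2}$ can be solved to constant relative accuracy in $O(k)$ slots. Meanwhile the CSI acquires variance $O(ak)$. By (5), the resulting squared error, multiplied by $\mu$, is of order $\mu\cdot ak\cdot\mu^{-1/2}=a$, whatever $k$ is. We therefore let each timescale correct the next slower one.

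Let $S$ be the least nonnegative integer with $16^S\ge W^2/(\sigma^2a)$, and put

$$
\mu_s=16^{-s},\qquad k_s=64\cdot4^s,\qquad D=65\cdot4^S .
$$

For each level $s\in\{0,\dots,S\}$, split time into blocks $[b,b+2^s)$ with $b\in2^s\mathbb Z$. Each block has one *run*, which starts in slot $t_s=b-k_s$. For $s<S$, its *parent* is the run of the level-$(s+1)$ block that contains it. Signaling begins $D$ slots before the traffic.

**Algorithm 1 (MWQ with Multiscale Compensation).** A run of level $s$ proceeds as follows.

1. *Inherit.* If $s=S$, set $q_i=1+Q_i(t_S)$ and $y_{S+1}=0$. Otherwise take $q$ and $y_{s+1},\dots,y_{S+1}$ from the parent.

2. *Forecast.* Draw a fresh standard Gaussian vector $Z$ and set
$$
\tilde h=\rho^{k_s}h(t_s)+\sqrt{1-\rho^{2k_s}}\,Z .
$$

3. *Iterate.* Define
$$
\Phi_s(x,h)=F(x,\ell(h))+\sum_{s'=s}^S\frac{\mu_{s'}}2\|x-y_{s'+1}\|_m^2 .
$$
Starting from $y_{s+1}$, perform $16\cdot4^s$ unit-step iterations of the accelerated proximal gradient method FISTA [17] on $\Phi_s(\cdot,\tilde h)$ over $\mathcal X$. Use the norm $\|\cdot\|_m$ and take $f$ as the smooth part. Call the output $y_s$.

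To choose the powers of slot $t$, take $q$ and $y_0$ from the level-$0$ run of that slot. Put $\bar\xi=\mathbb E[\xi(t)\mid h(t-2)]$ and transmit with

$$
x(t)=\arg\min_{x\in\mathcal X}\Big\{\nabla_xf(y_0,\bar\xi)^Tx+V\sum_ie^{x_i}+\frac12\|x-y_0\|_m^2\Big\}. \tag{6}
$$

The algorithm is hop-limited. Each link stores only its own coordinates, and every term other than $f$ is separable. A gradient of $f$ takes two slots: link $j$ announces its trial log-power, and each link $i$ with $j\in I_i$ replies with $q_i$ and $\pi_{ij}$. A run therefore lasts $32\cdot4^s$ slots and ends before its children start. Step (6) uses slots $t-2$ and $t-1$.

At most $32\cdot2^s$ runs of level $s$ are active at once. A message thus contains $O(2^S)=O(1+(W^2/(\sigma^2a))^{1/4})$ real numbers. A link needs a common clock, the parameters $a,\sigma,W,V$ and its own functions $\ell_{ij}$. It needs neither $\lambda$ nor the topology beyond its neighbors.

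### B. Performance Analysis for the Compensation Algorithm

Put

$$
\varepsilon_0=C_\Delta\,\sigma^2a\log(1/a),
$$

where $C_\Delta$ is a sufficiently large constant depending only on $\Delta$.

**Theorem 3 (Tracking Performance).** Under Assumption 1, fix a slot $t$. Let its level-$S$ run use any positive square-integrable weights $q$ determined by the history at its start $t_S$. Define

$$
\Lambda=\sup_{t'\ge t_S}\ \frac1{2\Delta+1}\,\mathbb E\sum_iq_i\Big(1+\sum_{j\in I_i}|h_{ij}(t')|^2\Big).
$$

Then

$$
\mathbb E\big[F(x(t),\xi(t))-F^*(\xi(t))\big]\le\varepsilon_0\Lambda .
$$

For deterministic weights, $\Lambda\le|q|$.

*Proof.* See Appendix E.

We now let the weights follow the queues. Let $R\ge1$ satisfy $\big\|A_i(t)+\sup_{x\in\mathcal X}|r_i(x,\xi(t))|\big\|_2\le R$ for all $i$.

**Theorem 4 (Stability, Backlog and Power).** Under Assumptions 1 and 2, suppose that $\lambda+(\varepsilon_0+\varepsilon)\mathbf 1\in\mathcal C$ for some $\varepsilon>0$. Let $\bar p\le1$ be the mean power per link of any centralized map $x^\circ$ supporting these rates. Then Algorithm 1 satisfies

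$$
\limsup_{T\to\infty}\frac1{nT}\sum_{t<T}\sum_i\mathbb E\big[\varepsilon Q_i(t)+Vp_i(t)\big]\le K+V\bar p,\qquad K=R^2\Big(2D+2+\frac4a\Big).
$$

*Proof.* See Appendix F.

The network is therefore stable, with mean backlog per link at most $(K+V)/\varepsilon$. If $V>0$, the mean power per link is at most $\bar p+K/V$. Here $D=O(1+W/(\sigma\sqrt a))$, and $n$ does not appear.

Theorems 1 and 4 together give the main result.

**Corollary 1 (Optimal Throughput Loss).** For $\Delta\ge2$, $a\le a_0$ and $\sigma\le a^{-1/4}$,

$$
c\,\sigma^2a\log\frac1a\ \le\ \varepsilon^*(a,\sigma,\Delta)\ \le\ C_\Delta\,\sigma^2a\log\frac1a .
$$

The upper bound holds for all $a\le1/2$ and all $\sigma$.

**Remark 1 (Role of the Random Forecast).** The MWQ solution is a nonlinear function of the CSI, with kinks where a power limit becomes active. Evaluating it at a stale or mean-predicted CSI creates a bias that (5) does not control. A sample from the conditional law has no such bias.

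## V. Discussions

*Tolerable fading rate.* Fix $\sigma$ and $\Delta\ge2$. By Corollary 1, a small rate margin $\varepsilon$ suffices in all networks up to a fading rate of order $\varepsilon/\log(1/\varepsilon)$, and this order cannot be improved. This holds even when the channels decorrelate long before a message can cross the network.

*Shannon rates.* Since $\log(1+\mathrm{SINR}_i)\ge r_i$, one can run (2) as a virtual queue. It dominates the physical queue served at the Shannon rate, so Theorem 4 also bounds the physical backlog, with $\mathcal C$ still defined by (1). In the ring, the two mean rates differ by at most $\mathbb E[1/\mathrm{SINR}_i]\le e^{W-r_0+\sigma^2/2}$. The instability in Theorem 1 therefore persists under Shannon rates when $r_0$ is large.

*Scope.* We make no claim about the full Shannon-rate region at low SINR, about spatially correlated fading, or about Rayleigh fading without a floor. The lower bound is a worst case over network sizes and power ranges, and a particular network may lose less. Theorem 2 concerns fixed weights. Messages are noiseless real numbers. We have not shown that their length, or the backlog bound, is optimal.

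## VI. Conclusions

For high-SINR power control with boundedly many interferers and independent Gauss–Markov fading, signaling at one hop per slot costs $\Theta(\sigma^2a\log(1/a))$ throughput per link in the worst case. An explicit compensated MWQ algorithm attains this order, with a per-link backlog bound that does not involve the network size. It remains open whether messages of length polylogarithmic in $1/a$ are enough.

## Appendix A: Proof of Theorem 1

Define

$$
\phi(d)=\log\cosh(d/2),\qquad \zeta_i=\xi_{i,i+1}-\xi_{i,i-1},\qquad d_i=x_{i+1}-x_{i-1}+\zeta_i .
$$

The $\zeta_i$ are independent $N(0,2\sigma^2)$. Apply the identity $\log(e^\alpha+e^\beta)=\frac{\alpha+\beta}2+\log2+\phi(\alpha-\beta)$ in (1). The terms linear in $x$ cancel around the ring, so

$$
\frac1n\sum_i\mathbb E\,r_i(t)=r_0-\Gamma(t),\qquad \Gamma(t)=\frac1n\sum_i\mathbb E\,\phi(d_i(t)). \tag{7}
$$

For $|z|\le1/2$, the convex conjugate of $\phi$ is

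$$
\tfrac12\big[(1+2z)\log(1+2z)+(1-2z)\log(1-2z)\big]\le4z^2 .
$$

Use this with $z=y/8$ when $|y|\le4$, and use $\phi\ge0$ otherwise. For all real $y$ and $d$, we obtain

$$
\phi(d)\ge\frac{yd}8-\frac{y^2}{16}-\frac{|yd|}8\,1\{|y|>4\}. \tag{8}
$$

*Centralized control.* Let $\bar\zeta=\frac1n\sum_i\zeta_i$. Since $n$ is odd, $i\mapsto i+2$ is a single cycle. So there is a unique $x$ with $x_1=-W/2$ and $d_i=\bar\zeta$ for all $i$. Each $x_j-x_1$ is a partial sum of the variables $\bar\zeta-\zeta_i$, and is centered Gaussian with variance at most $n\sigma^2/2$. Hence

$$
\Pr(x\notin\mathcal X)\le2ne^{-W^2/(4n\sigma^2)}=2n^{-3}.
$$

On that event use $x=0$ instead. Since $\phi(d)\le d^2/8$, this policy has

$$
\Gamma\le\frac{\sigma^2}{4n}+\frac18\sqrt{12\sigma^4}\sqrt{2n^{-3}}\le\frac{\sigma^2}n\le\sigma^2a .
$$

Average the $n$ rotations of the policy. By concavity, every link then has mean rate at least $r_0-\sigma^2a$.

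*Hop-limited control.* Write $\zeta_j(t)=\sigma\sqrt{2a}\sum_{u\ge0}\rho^u\omega_j(t-u)$ with independent standard Gaussians $\omega_j(\cdot)$. For $0\le u\le n/5$, let $P_{j,u}=\{j+2k:|k|\le u\}$. Telescoping gives

$$
\sum_{i\in P_{j,u}}d_i(t)=x_{j+2u+1}(t)-x_{j-2u-1}(t)+\sum_{i\in P_{j,u}}\zeta_i(t).
$$

The links $j\pm(2u+1)$ are more than $u$ hops from $j$. Their powers in slot $t$ are therefore independent of $\omega_j(t-u)$, and

$$
\mathbb E\Big[\omega_j(t-u)\sum_{i\in P_{j,u}}d_i(t)\Big]=\sigma\sqrt{2a}\,\rho^u. \tag{9}
$$

Set

$$
Y_i=\sigma\sqrt{2a}\sum_{u\le n/5}\frac{\rho^u}{2u+1}\sum_{j\in P_{i,u}}\omega_j(t-u),\qquad
\tau^2=2\sigma^2a\sum_{u\le n/5}\frac{\rho^{2u}}{2u+1}.
$$

Then $Y_i\sim N(0,\tau^2)$. Since $j\in P_{i,u}$ if and only if $i\in P_{j,u}$, equation (9) gives $\frac1n\sum_i\mathbb E[Y_id_i(t)]=\tau^2$. Also $\rho^{2u}\ge1/2$ throughout the sum, so $\tau^2$ lies between two positive absolute multiples of $\sigma^2a\log(1/a)$.

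We have $|d_i|\le W+|\zeta_i|$. By (8), Hölder's inequality and the Gaussian tail bound,

$$
\Gamma(t)\ge\frac{\tau^2}{16}-C\tau(W+\sigma)e^{-4/\tau^2}.
$$

Here $(W+\sigma)/\tau\le C/a$ and $\tau^2\le C\sqrt a\log(1/a)$. Thus $\Gamma(t)\ge\tau^2/20\ge\sigma^2a+2\delta$ if $c$ and $a_0$ are small enough.

Finally, (2) gives $Q_i(T)\ge\sum_{t<T}(A_i(t)-r_i(t))$. For the stated $\lambda$, this yields $\sum_i\mathbb EQ_i(T)\ge n\delta T$. ∎

## Appendix B: Proof of Theorem 2

We keep the notation of (7). Put $(Bx)_i=x_{i+1}-x_{i-1}$. Then $d=Bx+\zeta$, and the iteration reads $x(t+1)=x(t)-\kappa B^T\phi'(d(t))$. We use the elementary bounds

$$
|\phi'|\le\tfrac12,\qquad (\phi')^2\le\tfrac12\phi,\qquad |d|\le2\phi(d)+2 .
$$

The circulant matrix $BB^T$ has eigenvalues $4\sin^2(2\pi k/n)$. Let $\Pi$ project onto its eigenspaces with eigenvalue at most $1/(4n)$. The projection $\Pi$ is circulant and has rank of order $\sqrt n$. For $t\ge n$, let

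$$
Y=\Pi\big(\zeta(t)-\rho^n\zeta(t-n)\big).
$$

Each $Y_i$ is centered Gaussian with variance $\tau^2=2\sigma^2(1-\rho^{2n})\operatorname{rank}(\Pi)/n$, which is of order $\sigma^2\sqrt a$. The vector $Y$ is independent of $(x(t-n),\zeta(t-n))$.

Let $\bar\Gamma(t)=\frac1n\sum_{u=t-n}^{t-1}\Gamma(u)$. By Cauchy–Schwarz,

$$
\begin{aligned}
\frac1n\mathbb E[Y^Td(t)]&=\tau^2-\frac\kappa n\sum_{u=t-n}^{t-1}\mathbb E\big[(BB^TY)^T\phi'(d(u))\big]\\
&\ge\tau^2-\frac{\tau}{2n}\sum_{u=t-n}^{t-1}\sqrt{\Gamma(u)/2}\ \ge\ \tau^2-\frac{\tau^2+\bar\Gamma(t)}5 .
\end{aligned}
$$

To control the last term of (8), note that

$$
|d_i(t)|\le|d_i(t-n)|+4n+|\zeta_i(t)-\zeta_i(t-n)|,
$$

where $d_i(t-n)$ is independent of $Y$. Therefore

$$
\frac1{8n}\sum_i\mathbb E\big[|Y_id_i(t)|\,1\{|Y_i|>4\}\big]\le C\tau e^{-4/\tau^2}\big(n+\Gamma(t-n)\big)\le\frac{\tau^2+\Gamma(t-n)}{100}.
$$

The last step holds for small $a_0$, because $\sigma\le1$ implies $n\le C\tau^{-4}$. Now (8) gives

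$$
\Gamma(t)+\frac{\bar\Gamma(t)}{40}+\frac{\Gamma(t-n)}{100}\ge\Big(\frac1{16}-\frac1{40}-\frac1{100}\Big)\tau^2 .
$$

Averaging over $t$ and using (7) completes the proof. ∎

## Appendix C: Proof of Lemma 1

We use reciprocity, $g^v(u)=g^u(v)$, and the maximum principle, $0\le g^u\le g^u(u)$.

Fix a vertex $u$ other than the ground. Put $\theta=g^v(u)/g^u(u)\in[0,1]$ and $\tilde g=g^v-\theta g^u$. The function $\tilde g$ vanishes at $u$ and at the ground, and has a nonnegative source at every other vertex. Hence $\tilde g\ge0$. Evaluating at $w$ gives

$$
\theta\,g^w(u)\le g^v(w). \tag{10}
$$

Next we show that $|J^v(e)|\le\theta$ for every edge $e$ at $u$. The potential $\theta g^u$ is maximal at $u$. Its currents on these edges all leave $u$ and sum to $\theta$. If $v=u$, this proves the claim. If $v\ne u$, then $\tilde g$ is minimal at $u$ and has a sink of size $\theta$ there. Its currents on these edges all enter $u$ and sum to $\theta$. So $J^v(e)$ is a difference of two numbers in $[0,\theta]$, which again proves the claim.

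Write $\alpha=g^v(w)$. For $z>0$, let $E_z$ be the set of edges with exactly one endpoint in $\{g^w>z\}$. The current $J^w$ leaves this set along every edge of $E_z$, so $\sum_{e\in E_z}|J^w(e)|\le1$. Applying the claim and (10) at the endpoint inside the set gives

$$
|J^v(e)|\le\min(1,\alpha/z)\qquad(e\in E_z).
$$

By Ohm's law, $|J^w(e)|/c_e=\int_0^\infty1\{e\in E_z\}\,dz$. Therefore

$$
\sum_e\frac{J^v(e)^2J^w(e)^2}{c_e}=\int_0^\infty\sum_{e\in E_z}J^v(e)^2|J^w(e)|\,dz\le\int_0^\infty\min(1,\alpha/z)^2\,dz=2\alpha .\qquad∎
$$

## Appendix D: Proof of Lemma 2

*Reduction to a fixed active set.* The objective is strongly convex and its $x$-gradient is Lipschitz in $h$, so $G$ is Lipschitz. A *pattern* fixes some coordinates at $-W$ or $0$ and lets the remaining set $U$ range over $\mathbb R$. For each pattern, the minimizer $\hat G(\xi)$ is smooth by the implicit function theorem.

At every $h$, we have $G(h)=\hat G(\ell(h))$ for one of the finitely many patterns. Two locally Lipschitz maps have equal derivatives almost everywhere on the set where they coincide. Since $|\nabla\ell_{ij}|\le\sigma$, it suffices to bound the derivative of $\hat G$ with respect to $\xi$. This map does not depend on the direct gains $\xi_{ii}$.

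Let $u$ be the derivative of $\hat G$ in a direction $\eta=(\eta_{ij})$. It is supported on $U$. Write $\eta_i=(\eta_{ij})_j$, and give all vectors the value $0$ at the noise index. Differentiating the optimality condition at $x=\hat G(\xi)$ shows that, for every $z$ supported on $U$,

$$
\sum_iq_i\operatorname{Cov}_{\pi_i}(z,u+\eta_i)+\sum_{j\in U}(\mu m_j+Ve^{x_j})z_ju_j=0. \tag{11}
$$

*Proof of (4).* Take $z=u$. Since $-\operatorname{Cov}(u,u+\eta_i)\le\frac14\operatorname{Var}(\eta_i)$, we get $\mu\|u\|_m^2\le\sum_iq_i\sum_j\eta_{ij}^2$. This bounds the derivative of the Lipschitz map $G$ almost everywhere, and (4) follows.

*Proof of (5).* Build an electrical network with a vertex for each $j\in U$, a vertex $\hat\imath$ for each receiver $i$, and a ground. Identify the noise index and all transmitters outside $U$ with the ground. Add the following edges:

- an edge between $j$ and $\hat\imath$ of conductance $q_i\pi_{ij}$, for each $j\in I_i\cup\{0\}$ with $\pi_{ij}>0$;
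- an edge between $j$ and the ground of conductance $\mu m_j+Ve^{x_j}$, for each $j\in U$.

Let $E$ be the set of edges of the first kind. Then $\sum_{e\in E}c_e=|q|$.

Fix $v\in U$. Kirchhoff's law at $\hat\imath$ gives $g^v(\hat\imath)=\sum_j\pi_{ij}g^v(j)$. Multiplying Kirchhoff's law at $j\in U$ by $u_j$ and summing over $j$ gives

$$
\sum_iq_i\operatorname{Cov}_{\pi_i}(g^v,u)+\sum_{j\in U}(\mu m_j+Ve^{x_j})g^v(j)u_j=u_v .
$$

Comparing with (11) for $z=g^v$, we find $u_v=-\sum_iq_i\operatorname{Cov}_{\pi_i}(g^v,\eta_i)$. That is,

$$
\frac{\partial\hat G_v}{\partial\xi_{ij}}=-q_i\pi_{ij}\big(g^v(j)-g^v(\hat\imath)\big)=-J^v(j\to\hat\imath).
$$

Put $T_e=\sum_{v\in U}m_vJ^v(e)^2$. Then $\sum_{i,j}\|\partial\hat G/\partial\xi_{ij}\|_m^2\le\sum_{e\in E}T_e$.

The current that reaches the ground through edges of the second kind is at most $1$, so $\mu\sum_{w\in U}m_wg^v(w)\le1$. By Lemma 1,

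$$
\sum_{e\in E}\frac{T_e^2}{c_e}\le2\sum_{v,w\in U}m_vm_wg^v(w)\le\frac2\mu\sum_vm_v\le\frac{2(\Delta+1)|q|}\mu .
$$

Cauchy–Schwarz and $\sum_{e\in E}c_e=|q|$ now give $\sum_{e\in E}T_e\le|q|\sqrt{2(\Delta+1)/\mu}$. The chain rule yields (5). ∎

## Appendix E: Proof of Theorem 3

We use two published facts.

- *Gaussian Poincaré inequality* [18, Thm. 3.20]. If $\psi$ is Lipschitz and $Z,Z'$ are independent standard Gaussian vectors, then $\frac12\mathbb E(\psi(Z)-\psi(Z'))^2=\operatorname{Var}\psi(Z)\le\mathbb E|\nabla\psi(Z)|^2$.
- *FISTA bound* [17, Thm. 10.34]. Let $\Phi$ be the sum of a convex function with $1$-Lipschitz gradient and a proper closed convex function on a Euclidean space, with minimizer $x^*$. After $N$ unit-step iterations from $x^0$, $\Phi(x^N)-\Phi(x^*)\le2\|x^0-x^*\|^2/(N+1)^2$.

Consider the $S+1$ runs whose blocks contain $t$. They share the same $q$ and $m$. Let $G_s(h)$ minimize $\Phi_s(\cdot,h)$ over $\mathcal X$, and put $z_s=G_s(h(t))$. Put $\Phi_{S+1}(x,h)=F(x,\ell(h))$, and let $z_{S+1}$ be its minimizer of least norm at $h(t)$. Define

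$$
e_s=\mu_s\,\mathbb E\|y_s-z_s\|_m^2\quad(0\le s\le S+1),\qquad \gamma_s=\min(a,4^{-s}).
$$

Note that $\mathbb E|q|\le C\Lambda$ and $\sum_{s\ge0}\gamma_s\le Ca\log(1/a)$.

*Step 1: forecast error.* We claim that, for $s\le S$,

$$
\mu_s\,\mathbb E\|G_s(\tilde h)-z_s\|_m^2\le C\sigma^2\gamma_s\Lambda. \tag{12}
$$

Condition on the history at slot $t_s$, just before this run draws $Z$. This fixes $q$ and the centers $y_{s+1},\dots,y_{S+1}$. The map $G_s$ then has the form in Lemma 2, with $\mu=\sum_{s'=s}^S\mu_{s'}\ge\mu_s$.

Let $k=t-t_s\in[k_s,k_s+2^s)$. Write

$$
h(t)=\rho^kh(t_s)+\sqrt{1-\rho^{2k}}\,Z',\qquad\text{and set}\qquad h'=\rho^{k_s}h(t_s)+\sqrt{1-\rho^{2k_s}}\,Z' .
$$

Conditionally, $Z$ and $Z'$ are independent standard Gaussian vectors. Apply the Poincaré inequality to each coordinate of $G_s$. Using (5) and $1-\rho^{2k_s}\le\min(1,ak_s)$, we get

$$
\mu_s\mathbb E\|G_s(\tilde h)-G_s(h')\|_m^2\le2\min(1,ak_s)\,\sigma^2\sqrt{2(\Delta+1)\mu_s}\ \mathbb E|q|\le C\sigma^2\gamma_s\Lambda .
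$$

To compare $h'$ with $h(t)$, let $\vartheta(u)=\arccos\rho^u$ and $\beta=-\log\rho\le a$. Then

$$
\vartheta'(u)^2=\frac{\beta^2}{e^{2\beta u}-1}\le\min\Big(\frac au,\frac1{u^2}\Big),
$$

so $(\vartheta(k)-\vartheta(k_s))^2\le4^s\min(a/k_s,k_s^{-2})\le\gamma_s$. The coefficients of $h(t_s)$ and $Z'$ are $\cos\vartheta$ and $\sin\vartheta$, so each changes by at most $\sqrt{\gamma_s}$. By (4),

$$
\mu_s\mathbb E\|G_s(h')-z_s\|_m^2\le\sigma^2\gamma_s\,\mathbb E\sum_iq_i\sum_{j\in I_i}\big(|h_{ij}(t_s)|^2+2\big)\le C\sigma^2\gamma_s\Lambda .
$$

The two estimates prove (12).

*Step 2: iteration error.* By (3), the FISTA bound applies in the norm $\|\cdot\|_m$. The function $\Phi_s$ is $\mu_s$-strongly convex in that norm, and $N=16/\sqrt{\mu_s}$. Hence

$$
\|y_s-G_s(\tilde h)\|_m\le\tfrac18\|y_{s+1}-G_s(\tilde h)\|_m .
$$

Since $\Phi_s=\Phi_{s+1}+\frac{\mu_s}2\|\cdot-y_{s+1}\|_m^2$, comparing the two minimizers shows that $\|z_s-y_{s+1}\|_m\le\|z_{s+1}-y_{s+1}\|_m$. The triangle inequality gives

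$$
\|y_s-z_s\|_m\le\tfrac98\|G_s(\tilde h)-z_s\|_m+\tfrac18\|y_{s+1}-z_{s+1}\|_m .
$$

Square this and use $\mu_s=16\mu_{s+1}$ and (12). We obtain $e_s\le C\sigma^2\gamma_s\Lambda+\frac12e_{s+1}$. By the choice of $S$,

$$
e_{S+1}\le\mu_{S+1}W^2(\Delta+1)\,\mathbb E|q|\le C\sigma^2a\Lambda .
$$

Summing over $s$ yields

$$
\sum_{s=0}^{S+1}e_s\le C\sigma^2a\log(1/a)\,\Lambda. \tag{13}
$$

*Step 3: from distances to values.* Evaluating $\Phi_s(\cdot,h(t))$ at $z_{s+1}$ gives

$$
\Phi_s(z_s,h(t))\le\Phi_{s+1}(z_{s+1},h(t))+\frac{\mu_s}2\|z_{s+1}-y_{s+1}\|_m^2 .
$$

Let $M(\xi)=\min_{x\in\mathcal X}\{F(x,\xi)+\frac12\|x-y_0\|_m^2\}$. Then $M(\xi(t))\le\Phi_0(z_0,h(t))+\frac12\|z_0-y_0\|_m^2$. Telescoping,

$$
\mathbb E\,M(\xi(t))\le\mathbb E\,F^*(\xi(t))+8\sum_{s=0}^{S+1}e_s. \tag{14}
$$

*Step 4: the transmitted powers.* Condition on the history through slot $t-2$, and write $\mathbb E'$ for the conditional expectation. This fixes $q$, $y_0$, $\bar\xi$ and $x(t)$.

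By (3) and the convexity of $f$, step (6) satisfies $F(x(t),\bar\xi)\le M(\bar\xi)$. Since $F$ is jointly convex, $M$ is convex, and so $M(\bar\xi)\le\mathbb E'M(\xi(t))$.

The Hessian of $-r_i$ in $(\xi_{ij})_{j\in I_i}$ is at most the identity, and $r_i$ is affine in $\xi_{ii}$. By the Poincaré inequality, the conditional variance of $\xi_{ij}(t)$ is at most $\sigma^2(1-\rho^4)\le2\sigma^2a$. Thus

$$
\mathbb E'F(x(t),\xi(t))\le F(x(t),\bar\xi)+\Delta\sigma^2a|q|\le\mathbb E'M(\xi(t))+\Delta\sigma^2a|q| .
$$

Taking expectations and using (13) and (14) proves the theorem. For deterministic weights, $\Lambda\le|q|$ because $\mathbb E|h_{ij}|^2=2$. ∎

## Appendix F: Proof of Theorem 4

Fix $t\ge0$, and let $q_i=1+Q_i(t_S)$ be the weights used for slot $t$. Then $t-t_S\le D$. Every queue increment has $L^2$ norm at most $R$, and the hypothesis implies $\varepsilon_0+\varepsilon\le R$.

*Correlation between QSI and CSI.* Let $\psi(h)$ be centered and square integrable. By the Hermite expansion, the conditional expectation of $\psi(h(t'))$ given the history through slot $k\le t'$ has $L^2$ norm at most $\rho^{t'-k}\|\psi\|_2$. Write $Q_i(t_S)$ as the sum of its increments and apply Cauchy–Schwarz to each. For $t'\ge t_S$, this gives

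$$
\big|\mathbb E[q_i\psi(h(t'))]\big|\le\frac{R\|\psi\|_2}{1-\rho}\le\frac{2R\|\psi\|_2}a. \tag{15}
$$

Taking $\psi=|h_{ij}|^2-2$, whose norm is $2$, gives $\Lambda\le\mathbb E|q|+2nR/a$. Taking $\psi$ to be the centered rate of link $i$ under $x^\circ$ gives

$$
\mathbb E\,F^*(\xi(t))\le\mathbb E\,F\big(x^\circ(h(t)),\xi(t)\big)\le nV\bar p-\sum_i(\lambda_i+\varepsilon_0+\varepsilon)\mathbb Eq_i+\frac{2nR^2}a .
$$

By Theorem 3,

$$
\mathbb E\,F(x(t),\xi(t))+\sum_i\lambda_i\mathbb Eq_i\le nV\bar p-\varepsilon\,\mathbb E|q|+\frac{4nR^2}a. \tag{16}
$$

*Lyapunov drift.* Let $\mathcal L(t)=\frac12\sum_i\mathbb EQ_i(t)^2$. We have $\|Q_i(t)-q_i\|_2\le(D+1)R$, and $A(t)$ is independent of $q$. Squaring (2) therefore gives

$$
\mathcal L(t+1)-\mathcal L(t)+V\sum_i\mathbb Ep_i(t)\le n(D+2)R^2+\sum_i\lambda_i\mathbb Eq_i+\mathbb E\,F(x(t),\xi(t)).
$$

Insert (16) and use $\varepsilon\mathbb Eq_i\ge\varepsilon\mathbb EQ_i(t)-DR^2$. Then

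$$
\mathcal L(t+1)-\mathcal L(t)+\sum_i\mathbb E\big[\varepsilon Q_i(t)+Vp_i(t)\big]\le n(K+V\bar p).
$$

Summing over $t<T$ and dividing by $nT$ completes the proof. ∎
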